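# Lossy Distance-Shell Tomography on Trees: Limits of Sampling and Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A lossy distance-shell sensor counts targets by hop after independently failed relays have been bypassed. Rudolph showed that a well-chosen survival probability recovers a two-leg population with bounded counts in linearly many rounds. He also showed that the law of the total count determines the multiset of positive counts on any tree, and conjectured that the full law determines the occupied core. We prove limits on making these statements efficient.

At each fixed known survival probability $0<p<1$, recovering the multiset of unrestricted integer counts on $n$ relays takes $\max(p,1-p)^{-2n+o(n)}$ rounds in the worst case. The lower bound holds on a star. Choosing the probability removes this cost on spiders, but does not make recovery efficient on general trees. We construct two binary populations on a known $n$-relay tree whose laws differ for every $0<p<1$, yet every adaptive schedule of common survival probabilities needs $n^{\Omega(\sqrt n)}$ rounds to separate them. On a complete binary tree, the construction also conceals all joint moments below an order proportional to $\sqrt n$. For binary populations, polynomial designed recovery holds through depth two and fails at depth three. On two legs of length $\ell$, the best schedule takes $\Theta(\ell\log(1/\delta))$ rounds at error $\delta\le1/4$, with constants independent of the count bound.

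## 1 Introduction

In the model of [1], targets occupy the relays of a tree rooted at a sensor. Each round retains every relay independently with probability $p$ and contracts the others. The sensor learns how many surviving targets lie at each resulting hop.

For two legs of length $\ell$ with counts at most $h$, Rudolph obtains a sufficient round budget with exponential factor $p^{-2\ell}$. Taking $p=2\ell/(2\ell+1)$ lowers it to $O(h^4\ell\log(1/\delta))$. Beyond paths, his positive results concern exact laws and give no round budgets. This leaves two questions. How expensive can recovery be at a fixed probability? Can a good choice of probabilities always make it polynomial?

We answer the first question with an exact exponent for the multiset of counts, and the second in the negative. Throughout, $n$ is the number of relays, $q=1-p$, $p_+=\max(p,q)$ and $p_-=\min(p,q)$.

**Results.**

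(i) *The exact exponent for counts* (Theorem 3.1). At fixed known $0<p<1$ and fixed error $\delta\le1/4$, the worst-case cost of recovering the multiset of positive counts is
$$p_+^{-2n+o(n)}.$$
The lower bound holds on a star with counts at most $e^{\gamma n}$, for any fixed $\gamma>0$. This is the sharp finite-sample form of the count recovery in [1, Proposition 4.3]. At $p=1/2$ the cost is $4^{n+o(n)}$, although there are only $2^n$ failure patterns.

(ii) *An obstruction for every schedule* (Theorem 4.4). For all large $n$, there is a known tree on which separating two explicit binary populations needs $n^{\sqrt n/40}$ rounds. This holds even if the common survival probability is chosen adaptively before each round. The two laws differ at every $0<p<1$. Thus the occupied-core conjecture [1, Conjecture 6.2] has no polynomial or quasi-polynomial sampling version, with or without design.

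(iii) *A square-root moment obstruction* (Theorem 4.1). For $K=2^t\ge2$, two binary populations on a complete binary tree with $K^2$ leaves agree in all joint moments below order $K$. We compute their gap at order $K$. The spiders of [1, Theorem 6.1] need $2^{K-1}$ legs to reach this order.

(iv) *Where polynomial design ends* (Theorem 4.5 and Proposition 5.1). A designed probability gives polynomial recovery on spiders with arbitrary counts, and on trees of depth two with binary counts. At depth three, binary populations can require $\exp(n^{1/8})$ rounds under every schedule.

(v) *Optimal design on two legs* (Theorem 5.2). The optimum over all adaptive schedules is $\Theta(\ell\log(1/\delta))$, uniformly in $1\le h\le\infty$. Schedules cannot improve the order in $\ell$ of [1, Corollary 5.15], but a different common probability removes the factor $h^4$.

**The two mechanisms.** Each hard pair on trees consists of a small *trade*, where the populations differ, and a *mask*, where they agree. The difference of their generating polynomials is a product of two corresponding factors.

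On a star, a random mask has modulus about $p_+^n$ on the unit circle, except near roots of unity of small order. A Prouhet trade vanishes to high order at those points. A third group of relays makes every affected outcome reasonably likely. The information in a round is then governed by the *square* of the small difference, which produces the exponent $2n$.

Such masks do nothing when failures are very rare, so an obstruction to every schedule needs exact cancellation. Given forests $a,b$, place $aa$ and $bb$ under two empty relays, and compare this with placing $ab$ under each. The new difference of polynomials is $pq$ times a square. Four times as many leaves therefore give twice the order of cancellation, at every $p$ simultaneously.

**Scope and prior work.** The model, its polynomial recursion and the folded trade of Section 4.3 come from [1]. The strongest lower bound there is $n^{\Omega(\log\log n)}$ at fixed $p$, imported from trace reconstruction [2]. Its lower bound at the designed probability is linear. Our proofs use no trace-reconstruction theorem. Results (i) and (v) have matching upper bounds. We do not prove one for (ii), and we do not settle the fixed-probability problem on two legs.

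**Tree traces and Bernoulli sums.** Davies, Rácz and Rashtchian [3, Theorem 4] recover the binary labels of a complete binary tree from polynomially many *ordered* tree traces at fixed $p$. Theorem 4.1 shows that hop histograms can require $\exp(\Omega(\sqrt n))$ rounds. For strings, quasi-polynomially many traces suffice at fixed $p$ [4]. A lower bound for complete traces cannot by itself give (ii), since one complete trace at $p=1$ reveals the labelled tree.

On a star, the report is a weighted sum of Bernoulli variables. Learning such laws to a prescribed total-variation accuracy is studied in [5, 6]. Here the weights must be found exactly.

**Earlier constructions.** Prouhet's partition and the pigeonhole construction of equal power sums are classical [7, 8]. Grohe, Rattan and Seppelt [9] use equal power sums to defeat homomorphism counts from trees of bounded degree. Polynomials that are small on a circle underlie the mean-based trace lower bounds of [10, 11].

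Our recursion has the shape of the classical quadratic-size formula for parity. Its closest precedent known to us is the $\epsilon$-tree construction of Davidson and Dym [12], where recursion doubles the order of vanishing of a smooth message-passing network. The contributions here are the exact identity for lossy reports, its bounds uniform in $p$, and the masks.

## 2 Reports, schedules and report polynomials

**Definition 2.1 (Rounds and schedules).** A *population* assigns a count $x(v)\in\{0,1,2,\dots\}$ to each non-root vertex, or *relay*, of a known rooted tree. In a round, relays survive independently with probability $p$. The *hop* of a surviving relay is the number of survivors on its route from the sensor, including itself. The *report* $R(k)$ is the total count of the survivors at hop $k$.

A *schedule* chooses one $p\in[0,1]$ before each round, using earlier reports and private randomness. All relays use that value. A round budget is a fixed worst-case number of rounds.

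The *occupied core* is the labelled union of the routes to occupied relays. Unless another target is named, recovery means finding this core up to rooted isomorphism with probability at least $1-\delta$. We always take $0<\delta\le1/4$. Isomorphic cores have equal report laws [1, Proposition 2.4].

Regard a population as a labelled forest hanging from the sensor. Its *report polynomial* is $G=\mathbb E\prod_k z_k^{R(k)}$. Let $S$ be the ring homomorphism $z_k\mapsto z_{k+1}$. Write $ab$ for the disjoint union of two forests, and $\langle a\rangle$ for $a$ placed under a new empty relay. By [1, Proposition 6.3], unions multiply report polynomials, and the new relay replaces $G$ by
$$\mathcal NG=qG+p\,SG.$$

Let $\|f\|$ be the sum of the absolute values of the coefficients of $f$. This norm is submultiplicative, $S$ preserves it, and $\mathcal N$ does not increase it. A *probability polynomial* has nonnegative coefficients summing to one. The total-variation distance between two report laws is $\frac12\|G-G'\|$.

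**Lemma 2.2 (Two-point bounds).** *Suppose a schedule with values in $\mathcal P\subseteq[0,1]$ distinguishes two populations in $N$ rounds, with each error at most $\delta$.*

(a) *If their one-round total-variation distance is at most $\varepsilon$ for all $p\in\mathcal P$, then $N\ge1/(2\varepsilon)$.*

(b) *If their one-round $\chi^2$-divergence is at most $\varepsilon$ for all $p\in\mathcal P$, then $N\ge\log(1/\delta)/(3\varepsilon)$.*

*Proof.* For (a), share the private randomness and couple each round optimally while the histories agree. The histories separate with probability at most $N\varepsilon$. This must be at least $1-2\delta\ge1/2$.

For (b), relative entropy is at most the $\chi^2$-divergence. The chain rule and data processing give
$$N\varepsilon\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac13\log\frac1\delta.\qquad\square$$

**Lemma 2.3 (Uniform estimation).** *For any law on a countable set, $\lceil2\varepsilon^{-2}\log(2/\delta)\rceil$ samples estimate all atom probabilities within $\varepsilon$, with probability at least $1-\delta$.*

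*Proof.* Enumerate the set. By the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [13], the empirical distribution function of $N$ samples has uniform error greater than $\varepsilon/2$ with probability at most $2e^{-N\varepsilon^2/2}$. Each atom is a difference of two values of that function. $\square$

## 3 Total counts: the exact exponent

On every tree, the total $Y=\sum_kR(k)$ has generating polynomial $\prod_v(q+pz^{x(v)})$. On a star centred at the sensor, $Y$ is the entire report.

**Theorem 3.1 (Cost of the count multiset).** *Fix a known $0<p<1$.*

(a) *On any tree with $n$ relays and arbitrary counts, the totals from*
$$\left\lceil18\,p_-^{-2}\,p_+^{-2n}\log(2/\delta)\right\rceil$$
*rounds recover the multiset of positive counts with probability at least $1-\delta$.*

(b) *For every $\gamma>0$ and all $n\ge n_0(p,\gamma)$, there are two distinct multisets of $n$ positive counts, each count at most $e^{\gamma n}$, whose separation on the star needs at least*
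$$p_+^{-2n}e^{-\gamma n}\log(1/\delta)$$
*rounds.*

### 3.1 The upper bound

*Proof of Theorem 3.1(a).* Consider two different multisets, with $r\le r'\le n$ positive counts. If $r<r'$, their probabilities of $Y=0$ differ by $q^r-q^{r'}\ge pq^{n-1}$.

If $r=r'$, let $w$ be the smallest count whose multiplicities differ. A sum of two or more positive counts equal to $w$ uses only smaller counts, so it contributes equally to both laws. The probabilities of $Y=w$ therefore differ by a nonzero integer multiple of $pq^{r-1}$.

Now suppose $p>q$. If the total masses differ, the larger mass has probability at least $p^n$ under one law and zero under the other. If they agree, apply the preceding argument to the mass that fails. This exchanges $p$ and $q$.

In all cases some atom differs by at least $g=p_-p_+^n$. Apply Lemma 2.3 with $\varepsilon=g/3$. The true multiset is then the only one consistent with the estimates. $\square$

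### 3.2 A trade and a random mask

For $k\ge2$, split $\{0,\dots,2^k-1\}$ into $I$ and $I'$ according to the parity of the binary digit sum. Prouhet's identity states that these sets have equal power sums of exponents $0,\dots,k-1$ [7].

**Lemma 3.2 (Prouhet trade).** *The polynomial*
$$E(y,z)=\prod_{i\in I}(q+pyz^i)-\prod_{i\in I'}(q+pyz^i)$$
*is divisible by $(1-z)^k$.*

*Proof.* The coefficient of $\phi^j$ in $\prod_i(q+pye^{\phi x_i})$ is a symmetric polynomial of degree $j$ in the $x_i$. It is therefore a polynomial in their power sums of exponents at most $j$. Hence $E(y,e^\phi)=O(\phi^k)$ for every $y$. $\square$

Because $y$ is free, we can add a very large constant to all the counts without weakening the cancellation.

**Lemma 3.3 (One random count).** *For each $\eta>0$ there are $s\in(0,1]$, an integer $Q\ge1$ and $C>0$ with the following property. If $H\ge1$, $u$ is uniform on $\{1,\dots,H\}$, $|z|=1$ and $|1-z^Q|\ge C/H$, then*
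$$\mathbb E\,|q+pz^u|^s\le(p_+e^\eta)^s.$$

*Proof.* By Jensen's formula, the geometric mean of $|q+pz|$ on the unit circle is $p_+$. Its $L^s$ means tend to this value as $s\downarrow0$. Choose $s$ so that the average of $g(z)=|q+pz|^s$ is strictly below $(p_+e^\eta)^s$.

Since $g$ is continuous, there is a real trigonometric polynomial $\sum_{|j|\le J}c_jz^j\ge g$ with $c_0<(p_+e^\eta)^s$. Put $Q=J!$. For $1\le|j|\le J$ we have $|1-z^Q|\le Q|1-z^j|$. Summing a geometric series gives
$$|\mathbb Ez^{ju}|\le\frac2{H|1-z^j|}\le\frac{2Q}C.$$
Thus $\mathbb Eg(z^u)\le c_0+(2Q/C)\sum_{j\ne0}|c_j|$. Take $C$ large enough. $\square$

### 3.3 The matching lower bound

*Proof of Theorem 3.1(b).* Fix $0<\eta<1/4$ and take $s,Q,C$ from Lemma 3.3. Fix $k\ge2$ with $ks\eta\ge\log2$, and put
$$r=2^{k-1},\qquad H=\lceil e^{s\eta n}\rceil.$$
Implied constants below depend only on $p$ and $\eta$.

*The populations.* Both have three groups of relays.

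1. The *trade* has the $r$ counts $nH+Qi$, with $i\in I$ for one population and $i\in I'$ for the other. Their sums have a common value $\sigma=O(nH)$.
2. The *cover* has counts $1,2,\dots,2^{b-1}$, where $b$ is least with $2^b\ge\sigma+nH$. For large $n$, we have $r+b\le2\eta n$.
3. The *mask* has $m=n-r-b$ counts $u_1,\dots,u_m\in\{1,\dots,H\}$, chosen below.

The cover and mask are common to both populations, so the multisets are distinct. Every count is at most $2^b\le e^{2\eta n}$. Let $V$ and $U$ be the polynomials of the cover and mask. The difference of the two report polynomials is $DUV$, where
$$D(z)=E(z^{nH},z^Q).$$

*The difference is small on the circle.* Choose the $u_i$ independently and uniformly, and fix $|z|=1$. If $|1-z^Q|\ge C/H$, use $|D(z)|\le2$, independence and Lemma 3.3. Otherwise use $|U(z)|\le1$ and Lemma 3.2, which gives
$$|D(z)|=O(H^{-k})=O(2^{-n})=O(p_+^m).$$
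In both cases,
$$\mathbb E\,|D(z)U(z)|^s=O\big((p_+e^\eta)^{sm}\big).$$
We can therefore fix the $u_i$ so that the circle average of $|DU|^s$ satisfies the same bound.

Let $\Lambda=\max_{|z|=1}|DU|$ and $\Delta=\sigma+nH\ge\deg(DU)$. Bernstein's inequality for polynomials bounds $|(DU)'|$ on the circle by $\Delta\Lambda$. Hence $|DU|\ge\Lambda/2$ on an arc of length $1/\Delta$. Comparing this with the circle average gives
$$\Lambda=O\big(\Delta^{1/s}(p_+e^\eta)^m\big)\le n^{O(1)}e^{2\eta n}p_+^m.\tag{1}$$

*Every affected outcome is reasonably likely.* The two trade polynomials have the same constant term and the same top term. All their other exponents lie in $[nH,\sigma-nH]$. The mask contributes at most $nH$. Thus the two laws can differ only at integers $y$ with
$$nH\le y<\sigma+2^b.$$

The cover takes each value in $\{0,\dots,2^b-1\}$ with probability at least $p_-^b$. If $y<2^b$, require every trade relay to fail. If $y\ge2^b$, require every trade relay to survive. In either case the amount still needed to reach $y$ lies in $[nH,2^b)$. Whatever the mask contributes, some value of the cover supplies the remainder. So each such $y$ has probability at least $p_-^{r+b}$ under both laws.

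*The divergence.* Parseval's identity, the bound $|V|\le1$ on the circle, and (1) give
$$\chi^2\le p_-^{-(r+b)}\Lambda^2\le n^{O(1)}e^{4\eta n}p_-^{-3(r+b)}p_+^{2n}\le p_+^{2n}\exp\!\big((5+6\log(1/p_-))\eta n\big)$$
for large $n$. Choose $\eta$ small in terms of $p$ and $\gamma$, and apply Lemma 2.2(b) with $\mathcal P=\{p\}$. $\square$

**Corollary 3.4 (Stars are extremal at $p=1/2$).** *At $p=1/2$ and fixed $\delta$, identifying the exact report law takes $4^{n+o(n)}$ rounds in the worst case over all $n$-relay trees and unrestricted populations.*

*Proof.* Every atom is a multiple of $2^{-n}$. Lemma 2.3 with $\varepsilon=2^{-n}/3$ gives the upper bound. The two stars of Theorem 3.1(b) have distinct laws and give the lower bound. $\square$

## 4 Trees: an obstruction for every schedule

All populations in this section are binary.

### 4.1 Squaring a trade

Expanding both sides shows that, for any polynomials $A,B$,
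$$\mathcal N(A^2)\,\mathcal N(B^2)-\big(\mathcal N(AB)\big)^2=pq\,(A\,SB-B\,SA)^2.\tag{2}$$

Let $a_0$ be an occupied leaf and $b_0$ an empty leaf. Define
$$a_{t+1}=\big\langle\langle a_ta_t\rangle\langle b_tb_t\rangle\big\rangle,\qquad b_{t+1}=\big\langle\langle a_tb_t\rangle\langle a_tb_t\rangle\big\rangle.$$
Put $K=2^t$. Both $a_t$ and $b_t$ are populations on a complete binary tree with $K^2$ leaves and $2K^2-1$ relays, whose top relay is attached to the sensor.

**Theorem 4.1 (Iterated trades).** *Let $t\ge1$ and $p\in[0,1]$. The reports $R_a,R_b$ of $a_t,b_t$ have total-variation distance at most $\frac12(16/27)^{K-1}$. They have equal joint moments of every order below $K$, and*
$$\mathbb ER_a(1)^K-\mathbb ER_b(1)^K=K!\,p^{2K-1}q^{2K-2}.\tag{3}$$
*In particular, their laws differ for every $0<p<1$, but every schedule needs at least $(27/16)^{K-1}$ rounds to distinguish them.*

*Proof.* Let $A_t,B_t$ be the report polynomials and put $D_t=A_t-B_t$. By (2),
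$$D_{t+1}=pq\,\mathcal N(W_t^2),\qquad W_t=D_t\,SB_t-B_t\,SD_t.\tag{4}$$

*Total variation.* We have $W_0=p(z_1-z_2)$, so $4pq\|D_1\|\le(4p^2q)^2$. In general $\|W_t\|\le2\|D_t\|$, so $\|D_{t+1}\|\le4pq\|D_t\|^2$. If $pq=0$, then $D_t=0$ for $t\ge1$. Otherwise induction gives
$$\|D_t\|\le p(4p^2q)^{K-1}\qquad(t\ge1).$$
The maximum of $4p^2q$ is $16/27$. Lemma 2.2(a) gives the round bound.

*Moments below $K$.* Call $f$ a *$K$-fold difference of reach $d$ and weight $w$* if
$$f=\sum_jc_jP_j\prod_{i=1}^K(1-z_{k_{ji}}),\qquad k_{ji}\le d,\qquad\sum_j|c_j|\le w,$$
where the $P_j$ are probability polynomials.

The polynomial $D_0=-p(1-z_1)$ has parameters $(K,d,w)=(1,1,p)$. If $D_t$ has parameters $(K,d,w)$, then (4) gives $(K,d+1,2w)$ for $W_t$ and $(2K,d+2,4pqw^2)$ for $D_{t+1}$. Hence
$$D_t\text{ is a }K\text{-fold difference of reach }2t+1\text{ and weight }p(4p^2q)^{K-1}.\tag{5}$$
All its partial derivatives of order below $K$ vanish at $(1,1,\dots)$. These derivatives are the differences of the joint factorial moments. The ordinary moments of those orders therefore agree.

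*The first unequal moment.* Substitute $(z,1,1,\dots)$ in (4). Then $SB_t$ becomes $1$, while $SD_t$ and $SW_t$ become $0$. The recursion reduces to $D_{t+1}=pq^2D_t^2$ with $D_0=p(z-1)$. Thus
$$D_t(z,1,1,\dots)=p^{2K-1}q^{2K-2}(z-1)^K.$$
Differentiating $K$ times and using equality of the lower moments gives (3). $\square$

At $p=1/2$, the probabilities of an empty first hop differ by $2^{3-4K}$. So $\exp(O(K))$ rounds separate this pair at fixed error, and its cost under the best schedule is $\exp(\Theta(\sqrt n))$.

### 4.2 Masking all hops

A common mask gains a further factor $\log n$ in the exponent. It must work for all survival probabilities at once.

**Lemma 4.2 (Fair coins).** *Let $P$ be a probability polynomial whose constant coefficient and coefficient of $z_k$ are both at least $\alpha>0$. For $m\ge1$,*
$$\|(1-z_k)P^m\|\le\sqrt{2/(\alpha m)}.$$

*Proof.* Write $P=2\alpha\,\frac{1+z_k}2+(1-2\alpha)P'$, with $P'$ a probability polynomial. By unimodality and the usual bound on central binomial coefficients,
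$$\Big\|(1-z)\Big(\frac{1+z}2\Big)^j\Big\|=2^{1-j}\binom j{\lfloor j/2\rfloor}\le\frac2{\sqrt{j+1}}.$$
Expanding $P^m$ bounds the required norm by $2\,\mathbb E(J+1)^{-1/2}$, where $J\sim\mathrm{Bin}(m,2\alpha)$. Now use Jensen's inequality and $\mathbb E(J+1)^{-1}\le1/(2\alpha(m+1))$. $\square$

For an integer $L\ge1$, form a forest with $L^3$ legs of each length $d=1,\dots,L$. Each leg has one target, at its far end. This forest has at most $L^5$ relays. Let $U_L$ be its report polynomial.

**Lemma 4.3 (A uniform mask).** *For every $p\in[0,1]$ and $k\ge1$,*
$$pq\,\|(1-z_k)U_L\|\le4k/L.$$

*Proof.* If $p<2k/L$ or $q<1/(2L)$, the trivial bound $\|(1-z_k)U_L\|\le2$ suffices.

Otherwise, consider independent trials with success probability $p$. The probability that a leg of length $d$ reports its target at hop $k$ equals the probability that the $k$th success occurs at trial $d$. That waiting time has mean $k/p\le L/2$, so it is at most $L$ with probability at least $1/2$. Some $d\le L$ therefore has landing probability at least $1/(2L)$. Such a leg is silent with probability $q\ge1/(2L)$.

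Apply Lemma 4.2 to its $L^3$ copies with $\alpha=1/(2L)$. The resulting bound is $2/L$, and the other legs contribute a factor of norm one. $\square$

**Theorem 4.4 (No efficient schedule on trees).** *For all sufficiently large $n$, there are two binary populations on one $n$-relay tree whose laws differ for every $0<p<1$ and have total-variation distance at most $\frac12n^{-\sqrt n/40}$ for every $p\in[0,1]$. Every schedule needs at least $n^{\sqrt n/40}$ rounds to distinguish them.*

*Proof.* Let $K=2^t$ be largest with $3K^2\le n$, and put $L=\lfloor K^{1/5}\rfloor$. Alongside $a_t$ or $b_t$, attach $K-1$ copies of the mask to the sensor. This uses at most $3K^2$ relays. Pad with empty leaves.

The difference of report polynomials is $D_tU_L^{K-1}$. It is nonzero for $0<p<1$ because both factors are nonzero.

In each term of (5), pair $K-1$ of the factors $1-z_k$ with the copies of $U_L$. Bound the norm of the remaining factor by $2$. Lemma 4.3 gives, uniformly in $p$,
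$$\tfrac12\|D_tU_L^{K-1}\|\le\Big(\frac{16(2t+1)}L\Big)^{K-1}=\exp\!\big(-(\tfrac15-o(1))K\log K\big).$$
Finally, $K>\sqrt{n/12}$ and $1/(10\sqrt{12})>1/40$. Apply Lemma 2.2(a). $\square$

The restriction to a common probability matters. A designer who controlled individual relays could keep one alive at a time and read the population in $n$ rounds.

### 4.3 Depth three

**Theorem 4.5 (A shallow obstruction).** *For all sufficiently large $n$, there are two binary populations on one $n$-relay tree of depth three whose laws differ for every $0<p<1$, but which no schedule distinguishes in fewer than $\exp(n^{1/8})$ rounds. Only the sensor and its children branch.*

*Proof.* Let $a$ consist of legs carrying $(1,1)$ and $(0,0)$, and let $b$ consist of legs carrying $(1,0)$ and $(0,1)$. This is the folded trade of [1, Example 5.1]. With $X=q+pz_1$, their polynomials are
$$A=qX+pz_1SX,\qquad B=X(qX+p\,SX),$$
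so that
$$D=A-B=p^2q(1-z_1)(z_1-z_2).$$

*The trade.* Take $K$ large and $M=\lceil3K^2\log_2K\rceil$. The power sums of exponents $0,\dots,K-1$ of a subset of $\{1,\dots,M\}$ take at most $(M+1)^{K^2}<2^M$ joint values. Hence two distinct subsets $I,I'$ share them. In particular $|I|=|I'|$.

For each $i\in I$, attach to the sensor the branch $\langle a^ib^{M-i}\rangle$, where powers denote disjoint copies. Do the same with $I'$. The two underlying trees coincide and have at most $5M^2$ relays.

For $0\le s\le1$, define
$$\Phi_I(s)=\prod_{i\in I}\mathcal N\big((B+sD)^iB^{M-i}\big)=\prod_{i\in I}\sum_{j=0}^M\binom ij s^j\,\mathcal N(D^jB^{M-j}).$$
The report polynomial is $\Phi_I(1)$. The coefficient of $s^j$ is a symmetric polynomial of degree at most $j$ in the elements of $I$. It is therefore the same for $I'$ when $j<K$. Taylor's formula gives
$$\Phi_I(1)-\Phi_{I'}(1)=\int_0^1K(1-s)^{K-1}\,\frac{\Phi_I^{(K)}(s)-\Phi_{I'}^{(K)}(s)}{K!}\,ds.\tag{6}$$

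Expand each $\mathcal N$ as $q+pS$. This writes $\Phi_I(s)$ as a convex combination of products of probability polynomials. In each product, at most $M^2$ factors depend on $s$, and each of these is $B+sD$ or $SB+s\,SD$. Consequently $\Phi_I^{(K)}(s)/K!$ is a nonnegative combination, of total weight at most $\binom{M^2}K$, of probability polynomials multiplied by $K$ factors from $\{D,SD\}$. The same holds for $I'$.

*The mask.* Let $U$ be the polynomial of $m$ legs carrying $(0,1)$. Each leg has polynomial $q+pqz_1+p^2z_2$. For $0<p<1$, Lemma 4.2 applies at hops $1$ and $2$ with $\alpha=p^2q$. Hence
$$\max\big(\|DU\|,\|(SD)U\|\big)\le2p^2q\sqrt{\frac2{p^2qm}}\le\frac2{\sqrt m}.$$
At $p=0$ and $p=1$, we have $D=0$.

Put $m=\lceil(4eM^2/K)^2\rceil$ and attach $K$ copies of this mask to the sensor. By (6), the total-variation distance at every $p$ is at most
$$\binom{M^2}K\Big(\frac2{\sqrt m}\Big)^K\le\Big(\frac{2eM^2}{K\sqrt m}\Big)^K\le2^{-K}.$$
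There are at most $5M^2+2Km=O(K^7\log^4K)$ relays. Take $K=\lceil2n^{1/8}\rceil$, pad with empty leaves at the sensor, and apply Lemma 2.2(a).

*The laws differ.* Fix $0<p<1$ and substitute $(z,1,1,\dots)$. Then
$$\Phi_I(1)=\prod_{i\in I}(p+qA^iB^{M-i}),$$
and $A$ is linear with a negative root $z_0$. At that root, $B(z_0)=p^2q(1-z_0)^2\ne0$.

Cancel the factors indexed by $I\cap I'$, leaving $r\ge1$ factors on each side. Let $i_0$ be the least remaining index. On the side containing $i_0$, the product minus $p^r$ vanishes at $z_0$ to order exactly $i_0$. On the other side it vanishes to higher order. The products differ, and multiplication by the nonzero mask polynomial preserves this. $\square$

## 5 Where design succeeds

Pad a leg word $w$ with zeros and put $\partial w(k)=w_{k+1}-w_k$. This finitely supported vector determines $w$. If relay $i$ of that leg is the only failure, the report changes by the *truncation* $\partial w(k)\,[k\ge i]$.

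### 5.1 Reading single failures

**Proposition 5.1 (Spiders and depth two).** *At $q=1/(8n^2)$, $O(n^4\log(1/\delta))$ rounds recover the occupied core of any population on an $n$-relay spider with the sensor at its hub. The same holds for binary populations on trees of depth at most two.*

*Proof.* Estimate all report probabilities within $q/4$ by Lemma 2.3. The noiseless report $c$ has probability at least $7/8$, so it is identified.

For $y\ne c$, let $\nu(y)$ count the relays whose failure alone produces $y$. Then
$$0\le\mathbb P(R=y)-\nu(y)qp^{n-1}\le\binom n2q^2\le q/16.$$
Since $p^{n-1}\ge7/8$, dividing the estimate by $qp^{n-1}$ leaves error at most $5/14$. Rounding recovers $\nu(y)$. We therefore know the multiset of nonzero single-failure changes.

On a spider, choose a change whose first nonzero coordinate is earliest. It is a truncation of some $\partial w$, and $\partial w$ is itself in the multiset. A truncation different from $\partial w$ would start later, so the chosen vector equals $\partial w$. Recover $w$, remove its nonzero truncations with their multiplicities, and repeat.

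At depth two, each occupied relay at depth two gives the change $(0,-1)$. Remove $c_2$ copies of this vector. A child of the sensor with label $x$ and $j$ occupied children gives $(j-x,-j)$. The remaining vectors therefore list all the nonempty branches. $\square$

In particular, the stars of Theorem 3.1 become easy under design. Together with Theorem 4.5, the proposition identifies three as the least depth at which designed binary recovery is super-polynomial.

### 5.2 The optimal order on two legs

**Theorem 5.2 (Two legs under every schedule).** *Let $\ell\ge2$ and $1\le h\le\infty$. Let $N^*$ be the least round budget, over all adaptive schedules, for recovering two legs of length $\ell$ with counts at most $h$, up to exchange. Then*
$$\tfrac13(\ell-1)\log(1/\delta)\le N^*\le\lceil320\,\ell\log(4/\delta)\rceil.$$
*The upper bound uses the single probability $p=1-1/(32\ell)$.*

*Proof. The lower bound.* Place one target at depth $1$ and one at depth $\ell$, either on the same leg or on opposite legs. Let $\xi$ indicate survival of the near target. Let $Z$ count the survivors among the $\ell-1$ relays above the far target. In both cases the report is the same function of $\xi$, $Z$ and the independent survival of the far target.

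On opposite legs, $\xi$ and $Z$ are independent. On the same leg they have the same marginals as before, but $\mathbb P(\xi=1\mid Z)=Z/(\ell-1)$. For $0<p<1$, the divergence of the same-leg joint law from the opposite-leg joint law is
$$\chi^2=\frac1{pq}\,\mathbb E\Big(\frac Z{\ell-1}-p\Big)^2=\frac1{\ell-1}.$$
Passing to reports cannot increase it. At $p=0$ and $p=1$ the reports agree. Apply Lemma 2.2(b).

*The estimator.* Take $q=1/(32\ell)$ and $N=\lceil320\ell\log(4/\delta)\rceil$. Estimate the noiseless report $c=a+b$ by the majority report. If it is zero, output two empty legs.

The *onset* of a report $y\ne c$ is the first coordinate where they differ. Call a report with onset $k$ *frequent* if it occurs at least $Nkq/2$ times. Choose a frequent report $y$ of least onset, solve $\partial w=y-c$, and output $\{w,c-w\}$. If any step is undefined, return a fixed pair.

*The good event.* Put $\rho=e^{-Nq/10}\le\delta/4$. A round has no failure with probability at least $15/16$. By Hoeffding's inequality, the majority report is $c$ except with probability $e^{-N/3}\le\rho$.

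Assume $c\ne0$. Let $k_0$ be the first coordinate where $\partial a$ or $\partial b$ is nonzero, and name the legs so that $\partial a(k_0)\ne0$. A lone failure among the first $k_0$ relays of $a$ produces $c+\partial a$. This has probability at least $\frac{15}{16}k_0q$. By the lower Chernoff bound, $c+\partial a$ is frequent except with probability at most $\rho$.

Let $E_k$ be the event that at least two relays fail, including one at depth at most $k$. Its probability is at most $2kq\cdot2\ell q=kq/8$. By the upper Chernoff bound, it occurs in $Nkq/2$ or more rounds with probability at most $(e/4)^{Nkq/2}\le\rho^k$. All these exceptional probabilities sum to at most $2\rho+\rho/(1-\rho)\le\delta$.

*Correctness.* Outside the exceptional events, the chosen report $y$ has onset $k\le k_0$. Every round producing $y$ has a failure at depth at most $k$. There are too many such rounds for all of them to lie in $E_k$, so one has a single failure. Hence $y-c$ is a truncation of $\partial a$ or $\partial b$ at an index at most $k_0$. Both vectors vanish before $k_0$, so the truncation removes nothing. The output is $\{a,b\}$. $\square$

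This estimator compares whole reports. It does not retain the linear-storage guarantee of [1, Theorem 5.14].

## 6 Open problems

**Problem 6.1 (The designed exponent on trees).** Do $n^{O(\sqrt n)}$ rounds with a suitable schedule recover every binary occupied core? This would match Theorem 4.4. Do joint moments of order $O(\sqrt n)$ determine the core?

**Problem 6.2 (Small counts).** Determine the fixed-probability cost on stars when the counts are polynomial in $n$. The proof of Theorem 3.1(b) uses counts up to $e^{\gamma n}$.

**Problem 6.3 (Shallow trees).** Find the optimal exponent at depth three, and the optimal polynomial for spiders. The bounds in Theorem 4.5 and Proposition 5.1 locate the transition but are not optimized.
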